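\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\scat}{sc}

\begin{document}
\title{Assistance and Interdiction on Interval Graphs:
Faster Algorithms and the Remaining Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Assistance and Interdiction on Interval Graphs}
\institute{}
\maketitle

\begin{abstract}
In the shrink-expand framework of Hoang, Lendl and Wulf, up to $k$ of $n$
intervals may be exchanged for prescribed subintervals or superintervals in
order to change a parameter of their intersection graph. We settle the one
problem that their classification leaves open. Making the graph hamiltonian by
$k$ expansions is NP-complete and W[1]-hard, and under the Exponential Time
Hypothesis it has no $f(k)n^{o(k/\log k)}$-time algorithm. We also improve
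their two slowest algorithms. Given sorted endpoints, we solve Hamiltonicity
interdiction in time $\bigO(kn\log n)$ instead of $\bigO(kn^3)$, and shortest
path interdiction in time $\bigO(kn\min\{k\log k,n\})$ instead of $\bigO(n^4)$.
For the most vital nodes problem for shortest path we obtain
$\bigO(n\min\{k^2,n\}\log k)$ instead of $\bigO(n^4)$. After linear-time
preprocessing, this bound holds on all chordal graphs, which answers a second
question from their paper.
\end{abstract}

\section{Introduction}

An \emph{interdiction problem} asks how much an adversary with a limited budget
can worsen the optimum of a problem on a network. In the \emph{most vital nodes
problem}, for instance, the adversary deletes at most $k$ vertices. An
\emph{assistance problem} asks the opposite question: how much can the optimum
be improved within the budget? Such problems tend to be hard on general graphs,
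even for shortest paths with unit lengths~\cite{BKS}.

Hoang, Lendl and Wulf~\cite{HLW} showed that interval graphs behave much
better. Their main theorem gives polynomial algorithms for a range of
interdiction, assistance and most vital nodes problems. For shortest path and
Hamiltonicity, however, their interdiction algorithms take quartic time in the
worst case. They also leave two questions open: the complexity of the
assistance problem for Hamiltonicity, and that of the most vital nodes problem
for shortest path on chordal graphs. We lower these running times and answer
both questions.

\subsection{The Shrink-Expand Framework}

An instance in the framework of~\cite{HLW} consists of \emph{original}
intervals $I_1,\dots,I_n$, \emph{replacement} intervals $I'_1,\dots,I'_n$, and
a budget $k$. In the \emph{shrinking} case $I'_j\subseteq I_j$ for all $j$, and
in the \emph{expanding} case $I'_j\supseteq I_j$ for all $j$. For
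$X\subseteq[n]=\{1,\dots,n\}$, the family $\I_X$ contains $I'_j$ for $j\in X$
and $I_j$ for $j\notin X$. Its intersection graph is $G_X$. We optimize over
all $X$ with $|X|\le k$.

\begin{itemize}
\item In \emph{shortest path interdiction}, intervals shrink, and the goal is
to maximize the number of intervals needed to connect two given points.
\item In \emph{Hamiltonicity interdiction}, intervals shrink, and the goal is
that $G_X$ has no Hamilton path (or no Hamilton cycle). It is solved through
the \emph{assistance problem for the scattering number}, which maximizes the
parameter $\scat(G_X)$ defined in Section~\ref{sec:ham}.
\item In \emph{Hamiltonicity assistance}, intervals expand, and the goal is
that $G_X$ has a Hamilton path (or cycle). The corresponding \emph{interdiction
problem for the scattering number} minimizes $\scat(G_X)$.
\end{itemize}

\subsection{Related Work}

To our knowledge, the bounds of~\cite{HLW} are the best known for the problems
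in Table~\ref{tab:results}. We quote them from the arXiv version. Progress on
the other parts of that paper concerns the independence number. Lucke and
Ries~\cite{LR} solved its deletion blocker problem on cocomparability graphs.
On interval graphs this is a problem of stabbing many intervals with few
points, which was studied by Damaschke~\cite{Dam} and, through Lagrangian
relaxation, by Brank and Ho\v{c}evar~\cite{BH}. We do not revisit this
parameter.

Bentert, Heeger and Knop~\cite{BHK} solved the most vital \emph{edges} problem
for shortest path on proper interval graphs. Broersma et al.~\cite{BFG} compute
the scattering number of an unmodified interval graph in linear time. In the
plane, Fomin et al.~\cite{FGI} and Depian and Sommer~\cite{DS} proved
W[1]-hardness results for making a disk graph connected by scaling $k$ disks.

\subsection{Our Contribution}

Our running times assume that the interval endpoints are given in sorted order.
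Inside $\bigO(\cdot)$, the letter $k$ stands for $\max\{k,2\}$.

\begin{theorem}\label{thm:alg}
The optimal values of the following problems can be computed deterministically
in the stated time.
\begin{itemize}
\item[(a)] Shortest path interdiction in the shrink-expand framework:\\
$\bigO(kn\min\{k\log k,n\})$.
\item[(b)] Most vital nodes for shortest path on unweighted interval graphs:\\
$\bigO(n\min\{k^2,n\}\log k)$.
\item[(c)] Most vital nodes for shortest path on unweighted chordal graphs with
$m$ edges: $\bigO(m+n\min\{k^2,n\}\log k)$.
\item[(d)] Assistance for the scattering number, and interdiction for Hamilton
path, Hamilton cycle and path cover, in the shrink-expand framework:
$\bigO(kn\log n)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:hard}
In the shrink-expand framework, the decision versions of assistance for
Hamilton path, assistance for Hamilton cycle, and interdiction for the
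scattering number are NP-complete, and W[1]-hard with respect to $k$. Unless
the Exponential Time Hypothesis (ETH) fails, none of them can be solved in time
$f(k)n^{o(k/\log k)}$ for a computable function $f$.
\end{theorem}

Trying all sets $X$ takes time $n^{k+\bigO(1)}$. Under ETH, its exponent is
therefore optimal up to a factor $\bigO(\log k)$.

\begin{table}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|ll}
problem & \cite{HLW} & this paper\\ \hline
shortest path, interdiction & $\bigO(n^4)$ & $\bigO(kn\min\{k\log k,n\})$\\
shortest path, most vital nodes & $\bigO(n^4)$ & $\bigO(n\min\{k^2,n\}\log k)$\\
the same on chordal graphs & open & $\bigO(m+n\min\{k^2,n\}\log k)$\\
Hamiltonicity, interdiction & $\bigO(kn^3)$ & $\bigO(kn\log n)$\\
Hamiltonicity, assistance & open & NP-complete, W[1]-hard
\end{tabular}
\caption{Previous and new results.}
\label{tab:results}
\end{table}

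\section{Preliminaries}

Intervals are closed. We write $I_j=[a_j,b_j]$ and $I'_j=[a'_j,b'_j]$, and call
the two ends of an interval its \emph{startpoint} and \emph{endpoint}.
Originals are nonempty. A replacement may be empty, in which case it represents
an isolated vertex. We assume $k\le n$. The number of components of a graph $G$
is $c(G)$.

Our algorithms treat the shrinking case and first normalize the input. List all
startpoints and endpoints of nonempty intervals in increasing order, together
with the terminals $s,t$ if there are any. Among equal values, put startpoints
first, then terminals, then endpoints, with $a_j$ before $a'_j$ and $b'_j$
before $b_j$. Move the $i$th item to $i$ if it is a terminal, and to
$i+\frac12$ otherwise. This preserves intersections, membership of the
terminals, and the inclusions $I'_j\subseteq I_j$. Afterwards, all startpoints
and endpoints are distinct half-integers of size $\bigO(n)$, and $s,t$ are
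integers.

Two of our dynamic programs share a data structure. A \emph{profile} is a
function $f\colon\{0,\dots,k\}\to\mathbb{Z}\cup\{-\infty\}$, extended by
$f(\kappa)=-\infty$ for $\kappa<0$. It records the best value attainable with
each budget. A \emph{tag} is a vector
$T=(\gamma,u_0,u_1,u_2)\in\mathbb{Z}\times\mathbb{N}_0^3$. It acts on profiles
by
\[
(Tf)(\kappa)=\gamma+\max_{0\le i_1\le u_1,\;0\le i_2\le u_2}
\bigl(f(\kappa-u_0-i_1-i_2)+i_1+2i_2\bigr).
\]
Thus a tag adds $\gamma$, charges $u_0$ units of budget, and offers $u_1$
options of gain one and $u_2$ options of gain two, each for one unit of budget.

\begin{lemma}\label{lem:tree}
Consider $p$ ordered slots, each holding a profile $f_x$, and a collection of
tags, each attached to a range of consecutive slots. Let $T_x$ be the sum of
the tags whose range contains $x$. Starting without tags and after $\bigO(kp)$
preprocessing time, each of the following operations can be done in time
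$\bigO(k\log(p+2))$: changing one profile, attaching a tag, removing an
attached tag, and reporting the pointwise maximum $\max_x T_xf_x$.
\end{lemma}

\begin{proof}
The definition gives $(T+T')f=T(T'f)$ and $T\max\{f,g\}=\max\{Tf,Tg\}$.
Moreover, $Tf$ can be computed in time $\bigO(k)$. Indeed, $u$ options of gain
$h$ turn $f(\kappa)$ into
$h\kappa+\max_{\kappa-u\le\kappa'\le\kappa}(f(\kappa')-h\kappa')$, which is a
sliding window maximum.

We use a segment tree in the manner of Bentley's algorithm for the area of a
union of rectangles (see~\cite{PS}). Each range is split into its
$\bigO(\log(p+2))$ canonical nodes. A node $v$ stores the sum $T_v$ of the tags
placed at $v$, and a profile $F_v$. At a leaf, $F_v$ is $T_v$ applied to the
profile of the slot. At an inner node, it is $T_v$ applied to the maximum of
the profiles of the two children. By the two identities above, the root stores
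$\max_xT_xf_x$. The nodes changed by an operation have $\bigO(\log(p+2))$
ancestors in total, and we recompute these from the bottom up.
\qed\end{proof}

\section{Shortest Path}

Let $s<t$. A \emph{walk} is a sequence of intervals in which consecutive
members intersect, the first contains $s$, and the last contains $t$. Let
$\dist_X$ be the least number of intervals in a walk in $\I_X$, or $\infty$ if
there is no walk. We want to compute $\max_{|X|\le k}\dist_X$.

If some integer in $[s,t]$ lies in no replacement and in at most $k$ originals,
then the answer is $\infty$. One sweep detects this case, and we exclude it
from now on. Then $\I_X$ covers all integers in $[s,t]$ whenever $|X|\le k$.

\subsection{Interdiction Problem}

Like the algorithm in~\cite{HLW}, ours remembers the last two points at which
the distance from $s$ increases. We show that only $\bigO(kn)$ such pairs
matter, and we process all pairs with a common point together.

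Let $N(x,y)$ be the number of originals that contain both $x$ and $y$. A pair
of integers $(x,y)$ with $s\le x<y\le t$ is a \emph{step} if
\begin{itemize}
\item $N(x,y)\le k$, and no replacement contains both $x$ and $y$; and
\item $y=t$, or $y-\frac12$ is the endpoint of an original or a replacement
that contains $x$.
\end{itemize}
Fix $x$. If $x\in I_j$, then $N(x,b_j+\frac12)$ counts the originals that
contain $x$ and end after $b_j$. Among the replacements containing $x$, only
the one that ends last can define a step by its endpoint. Hence
\begin{equation}\label{eq:distinct}
\text{apart from at most two, the steps $(x,y)$ have distinct values $N(x,y)$.}
\end{equation}
In particular, at most $k+3$ steps leave $x$. A sweep that maintains the $k+1$
largest endpoints of the originals started so far, and the largest endpoint of
a replacement started so far, lists all steps and their values $N$ in time
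$\bigO(kn)$.

A \emph{chain} of length $d\ge1$ is a sequence $x_0,\dots,x_d$ in which all
pairs $(x_{i-1},x_i)$ are steps. Its \emph{cost} is the number of originals
that contain at least two of its points. The points in an interval are
consecutive, so the cost equals
\begin{equation}\label{eq:cost}
\sum_{i=1}^dN(x_{i-1},x_i)-\sum_{i=2}^dN(x_{i-2},x_i).
\end{equation}
A chain is \emph{feasible} if it leads from $s$ to $t$ and has cost at most
$k$.

\begin{lemma}\label{lem:chain}
Let $d^*$ be the maximum length of a feasible chain, or $0$ if there is none.
Then $\max_{|X|\le k}\dist_X=d^*+1$.
\end{lemma}

\begin{proof}
Every walk has at least one interval. Given a feasible chain of length $d$,
shrink the originals that contain two of its points. Now every interval
contains at most one of the $d+1$ points. A walk covers $[s,t]$, so it needs at
least $d+1$ intervals.

Conversely, fix $X$ with $|X|\le k$ and put $y_0=s$. As long as $y_i\le t$, let
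$J_i$ be the member of $\I_X$ that contains $y_i$ and ends last, and let
$y_{i+1}$ be its endpoint plus $\frac12$. Let $d$ be the last index with
$y_d\le t$, so that $t\in J_d$. For $i<d$, the interval $J_{i+1}$ contains
$y_{i+1}$ and starts at a half-integer, so it meets $J_i$. Thus
$J_0,\dots,J_d$ is a walk and $\dist_X\le d+1$.

If $d\ge1$, then no member of $\I_X$ contains two of the points
$y_0,\dots,y_{d-1},t$. Therefore no replacement does, and every original that
does has its index in $X$. These points form a feasible chain, so $d\le d^*$.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:alg}(a).}
We compute $d^*$ in two ways. By~\eqref{eq:cost}, appending $z$ to a chain with
last step $(x,y)$ increases its cost by
\begin{equation}\label{eq:extend}
N(y,z)-N(x,z)=|\{j: y,z\in I_j,\ x<a_j\}|.
\end{equation}

\emph{Indexing by the budget.} Let $f_{x,y}(\kappa)$ be the maximum length of a
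chain from $s$ with last step $(x,y)$ and cost at most $\kappa$. Then
$f_{s,y}(\kappa)$ is $1$ for $\kappa\ge N(s,y)$ and $-\infty$ otherwise. For
$y>s$,
\[
f_{y,z}(\kappa)=1+\max_{x}f_{x,y}\bigl(\kappa-N(y,z)+N(x,z)\bigr),
\]
where $(x,y)$ ranges over the $p_y$ steps that enter $y$.

We treat the points $y$ from left to right. For each $y$, build the structure
of Lemma~\ref{lem:tree} on the profiles $f_{x,y}$, ordered by $x$. Go through
the steps $(y,z)$ by decreasing $z$. When an original $I_j$ first satisfies
$y,z\in I_j$, attach the tag $(0,1,0,0)$ to the slots $x<a_j$. This happens at
most $k$ times, since $N(y,z)\le k$. By~\eqref{eq:extend}, one query then
yields $f_{y,z}$. The time for $y$ is $\bigO(kp_y+k^2\log(p_y+2))$. Since
$\sum_yp_y=\bigO(kn)$ and the logarithm is concave, the total is
$\bigO(k^2n\log k)$. We read $d^*$ from the values $f_{x,t}(k)$.

\emph{Indexing by the length.} Tabulate $N$ in time $\bigO(n^2)$ by prefix
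sums. Let $g_i(x,y)$ be the minimum cost of a chain of length $i$ from $s$ with
last step $(x,y)$. Then $g_1(s,y)=N(s,y)$, all other values of $g_1$ are
infinite, and
\begin{equation}\label{eq:layer}
g_{i+1}(y,z)=N(y,z)+\min_x\bigl(g_i(x,y)-N(x,z)\bigr).
\end{equation}
For $x<x'<z'<z$ we have
\[
N(x,z')+N(x',z)\le N(x,z)+N(x',z').
\]
Indeed, an interval counted on the left contains $[x',z']$, and an interval
counted twice also contains $[x,z]$. Fix $i$ and $y$, and discard all $x$ with
$g_i(x,y)=\infty$. With $z$ decreasing and $x$ increasing, the entries
$g_i(x,y)-N(x,z)$ form a Monge matrix. The SMAWK algorithm~\cite{SMAWK} finds
all row minima of a Monge matrix in time linear in the number of rows plus the
number of columns. So layer $i+1$ is obtained from layer $i$ in time
$\bigO(n)$ plus a constant per step in the two layers. There are $\bigO(n)$
layers with $\bigO(kn)$ steps each, which gives $\bigO(kn^2)$.
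\qed

\subsection{Most Vital Nodes Problem}

Deleting vertices corresponds to the case in which all replacements are empty.
Every integer in $[s,t]$ then lies in at least $k+1$ originals. Define the
\emph{slack} of a step $(x,y)$ as $k+1-N(x,y)\ge1$. The next lemma shows that
steps of large slack occur only near the two ends of a feasible chain.

\begin{lemma}\label{lem:slack}
Suppose that all replacements are empty. Let $\sigma_1,\dots,\sigma_d$ be the
slacks of the steps of a feasible chain, and let $\sigma_\ell$ be the smallest.
Then $\sigma_i\le 2n/i$ for $i\le\ell$, and $\sigma_i\le 2n/(d+1-i)$ for
$i\ge\ell$.
\end{lemma}

\begin{proof}
Let the chain be $x_0,\dots,x_d$. At least $k+1$ originals contain $x_{i-1}$,
so at least $\sigma_i$ originals end between $x_{i-1}$ and $x_i$. Hence
$\sum_i\sigma_i\le n$.

Let $A_i$ be the set of originals that contain $x_{i-1}$ and $x_i$. Then
$|A_i|=k+1-\sigma_i$, and the union of all $A_i$ has at most $k$ members. For
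$h<i<\ell$ we have $A_h\cap A_\ell\subseteq A_i$, and thus
\[
k+1-\sigma_i\ge(k+1-\sigma_h)+(k+1-\sigma_\ell)-k .
\]
It follows that $\sigma_i\le\sigma_h+\sigma_\ell\le2\sigma_h$. The inequality
$\sigma_i\le2\sigma_h$ also holds if $h=i$ or $i=\ell$. For $i\le\ell$,
summing over $h\le i$ gives $i\sigma_i\le2n$. The case $i\ge\ell$ is symmetric.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:alg}(b).}
In view of part~(a), it suffices to achieve $\bigO(n^2\log k)$. We run
recurrence~\eqref{eq:layer}, but keep in layer $i$ only the steps of slack at
most $2n/i$. Each layer is obtained by filtering the previous one. A step of
slack $\sigma$ occurs in at most $2n/\sigma$ layers. By~\eqref{eq:distinct},
the total size of all layers is at most
\[
\bigO(n)\cdot2n\Bigl(2+\sum_{\sigma=1}^{k+1}\frac1\sigma\Bigr)
=\bigO(n^2\log k),
\]
and this also bounds the time. We keep the name $g_i$ for the restricted
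values.

Next we work from the right, with the same steps in each layer. Put
$\bar g_1(x,t)=N(x,t)$, let the other values of $\bar g_1$ be infinite, and let
\[
\bar g_{i+1}(x,y)=N(x,y)+\min_z\bigl(\bar g_i(y,z)-N(x,z)\bigr).
\]
These are costs of chains of length $i$ that begin with the given step and end
in $t$. The transpose of a Monge matrix is Monge, so the time bound is the
same.

If $g_i(x,y)$ and $\bar g_{i'}(x,y)$ are finite, we can glue the two chains
along their common step. By~\eqref{eq:cost}, this gives a chain from $s$ to $t$
of length $i+i'-1$ and cost
\begin{equation}\label{eq:glue}
g_i(x,y)+\bar g_{i'}(x,y)-N(x,y).
\end{equation}
Conversely, split a feasible chain at a step of minimum slack. By
Lemma~\ref{lem:slack}, both parts respect the restriction of the layers. Hence
$d^*$ is the largest $i+i'-1$ for which~\eqref{eq:glue} is at most $k$ for some
step, or $0$ if there is none. For each step, replace the two arrays
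$i\mapsto g_i(x,y)$ and $i'\mapsto\bar g_{i'}(x,y)$ by their suffix minima.
This makes them nondecreasing and does not change the largest admissible
$i+i'$. A scan with two pointers finds it in time linear in the array lengths.
\qed

\subsection{Chordal Graphs}

Here $s$ and $t$ are vertices of a graph $G$ and may not be deleted.

\paragraph*{Proof of Theorem~\ref{thm:alg}(c).}
We may assume that $G$ is connected and that $s,t$ are nonadjacent. Compute a
clique tree of $G$ in time $\bigO(n+m)$~\cite{BP}. This is a tree on the
maximal cliques in which the cliques containing any given vertex form a
subtree. Let $K_1,\dots,K_q$ be the shortest path in the tree from a clique
containing $s$ to a clique containing $t$. If a vertex $v\notin\{s,t\}$ occurs
on this path, then it occurs in consecutive cliques $K_i,\dots,K_j$, and we
give it the interval $[i-\frac13,j+\frac13]$. These intervals can be listed and
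sorted in linear time.

We claim that, after any deletions, the distance from $s$ to $t$ is one more
than the least number of remaining intervals in a walk from $1$ to $q$.
Intersecting intervals belong to vertices in a common clique. So a walk with
$d$ intervals yields an $s$--$t$ path with at most $d+1$ edges. Conversely,
each set $K_i\cap K_{i+1}$ separates $s$ from $t$. Hence every $s$--$t$ path
has, for each $i<q$, an inner vertex whose interval contains $[i,i+1]$. These
intervals form a walk, and after shortcutting repetitions it uses each inner
vertex at most once. This proves the claim, and part~(b) applies.
\qed

\section{Scattering Number and Hamiltonicity}\label{sec:ham}

The \emph{scattering number} $\scat(G)$ is the maximum of $c(G-S)-|S|$ over all
vertex sets $S$ with $c(G-S)\ge2$. It is $-\infty$ if $G$ is complete. We use
the following known characterization.

\begin{theorem}[\cite{DKS}; see also \cite{BFG}]\label{thm:char}
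An interval graph $G$ with at least three vertices has a Hamilton cycle if and
only if $\scat(G)\le0$. The least number of vertex-disjoint paths that cover
$G$ is $\max\{1,\scat(G)\}$.
\end{theorem}

\subsection{Assistance Problem for Scattering Number}

We want to compute $\max_{|X|\le k}\scat(G_X)$ for shrinking intervals.

\subsubsection{The idea.}
We guess only the first interval of each component of $G_X-S$. Once these are
fixed, the decisions about all other indices interact only through the budget,
and each decision is described by a tag.

\subsubsection{Skeletons.}
The \emph{versions} of an index $j$ are $I_j$ and, if it is nonempty, $I'_j$.
Let $\F$ be the set of all versions. The \emph{anchor} $e_j$ is $b'_j$ if
$I'_j\neq\emptyset$, and $b_j$ otherwise. It lies in every version of $j$.

A \emph{skeleton} is a sequence $W_1,\dots,W_p$ of pairwise disjoint members of
$\F$, ordered from left to right. Its members belong to distinct indices, and
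we call all other indices \emph{free}. The startpoints of the $W_i$ cut the
line into $p+1$ \emph{zones}, where each cut point belongs to the zone on its
right. For a free index $j$ whose anchor lies in the zone $C$, put
\[
\rho_j=\begin{cases}0&\text{if }I_j\subseteq C,\\-1&\text{otherwise,}\end{cases}
\qquad
\rho'_j=\begin{cases}1&\text{if }I'_j=\emptyset,\\
0&\text{if }\emptyset\ne I'_j\subseteq C,\\-1&\text{otherwise.}\end{cases}
\]
A set $X$ \emph{fits} the skeleton if $|X|\le k$ and all $W_i$ belong to
$\I_X$. A free index $j$ then \emph{contributes} $\rho'_j$ if $j\in X$, and
$\rho_j$ if $j\notin X$. The \emph{score} is $p$ plus the sum of all
contributions.

Let $\beta$ be the maximum score over all skeletons with $p\ge2$ and all sets
that fit them, or $-\infty$ if there are none. Let $n_\emptyset$ be the number
of empty replacements. Put $\beta_0=\min\{n,k+1,n_\emptyset+1\}$ if this is at
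least $2$, and $\beta_0=-\infty$ otherwise.

\begin{lemma}\label{lem:skeleton}
We have $\max_{|X|\le k}\scat(G_X)=\max\{\beta,\beta_0\}$.
\end{lemma}

\begin{proof}
Take a skeleton with $p\ge2$ and a set $X$ that fits it. Let $S$ be the set of
indices that contribute $-1$. Every nonempty interval of $G_X-S$ lies within
one zone, so the $W_i$ lie in distinct components. Every index that contributes
$1$ is a further isolated vertex. Thus $c(G_X-S)\ge2$, and $c(G_X-S)-|S|$ is at
least the score. If $\beta_0$ is finite, then shrinking $\beta_0-1$ intervals
to the empty set gives at least $\beta_0$ components with $S=\emptyset$.

Conversely, let $|X|\le k$ and $c(G_X-S)\ge2$. If at most one component
consists of nonempty intervals, then $c(G_X-S)\le\beta_0$. Otherwise, take from
each such component the interval that starts first. These intervals form a
skeleton with $p\ge2$, and $X$ fits it. Each of these components lies within
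one zone. So a free index outside $S$ contributes $1$ if its interval in $\I_X$
is empty, and $0$ otherwise. An index in $S$ contributes at least $-1$. The
score is therefore at least $c(G_X-S)-|S|$.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:alg}(d).}
By Lemma~\ref{lem:skeleton} and Theorem~\ref{thm:char}, it suffices to compute
$\beta$. Let $x_F$ be the startpoint of $F\in\F$. We add a symbol $\bot$ with
$x_\bot=-\infty$. It belongs to no index, ends before all intervals, and is
regarded as the last member of the empty skeleton.

For $F\in\F\cup\{\bot\}$ and $\tau\in\{0,1,2\}$, consider the skeletons with
last member $F$ and $\min\{p,2\}=\tau$. Let $f^\tau_F(\kappa)$ be the maximum
of $p$ plus the contributions of the free indices anchored before $x_F$. Here
at most $\kappa$ of these indices and the indices of the skeleton may be
shrunk. These contributions do not depend on how the skeleton is continued. We
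have $f^0_\bot(\kappa)=0$ for $\kappa\ge0$. All other profiles with $F=\bot$ or
$\tau=0$ are identically $-\infty$.

For $y>x_F$, let $T(F,y)$ be the sum of one tag for each index $j$ with
$x_F<e_j<y$, other than the index of $F$. The tag of $j$ adds $\rho_j$ and, if
$\rho'_j>\rho_j$, offers one option of gain $\rho'_j-\rho_j\in\{1,2\}$. Both
values refer to the zone between $x_F$ and $y$. Let $\pi(F')$ be $1$ if $F'$ is
a replacement, and $0$ if it is an original. Distinguishing by the predecessor
$F$ of $F'$ in the skeleton gives, for $\tau'\in\{1,2\}$,
\begin{equation}\label{eq:skeleton}
f^{\tau'}_{F'}(\kappa)=1+\max_{F,\tau}
\bigl(T(F,x_{F'})f^\tau_F\bigr)\bigl(\kappa-\pi(F')\bigr).
\end{equation}
The maximum is over all $F$ that end before $x_{F'}$ and all $\tau$ with
$\min\{\tau+1,2\}=\tau'$. Likewise, $\beta=\max_F(T(F,\infty)f^2_F)(k)$.

We evaluate these formulas by sweeping $y$ from left to right. For each $\tau$
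we keep one copy of the structure of Lemma~\ref{lem:tree}, with the slots
$\F\cup\{\bot\}$ ordered by startpoint. Slot $\bot$ holds $f^\tau_\bot$. Any
other slot $F$ holds $-\infty$ until $y$ passes the endpoint of $F$, and holds
$f^\tau_F$ afterwards.

We also maintain that the tags on each slot $F$ with $x_F<y$ sum to $T(F,y)$.
An index $j$ has no tag until $y$ passes $e_j$. From then on, its tag at slot
$F$ is determined by whether $b_j<y$ and by comparing $x_F$ with $a_j$, $a'_j$
and $e_j$. Equality with $a_j$ or $a'_j$ identifies the versions of $j$, which
receive no tag from $j$. So the tag is constant on each of $\bigO(1)$ ranges of
slots, and it changes at most once more, when $y$ passes $b_j$. Each index thus
causes $\bigO(1)$ operations.

When $y$ reaches $x_{F'}$, three queries evaluate~\eqref{eq:skeleton}. A last
query yields $\beta$. In total there are $\bigO(n)$ operations, each taking
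time $\bigO(k\log n)$.
\qed

\subsection{Assistance Problem for Hamiltonicity}

\subsubsection{The idea.}
An expanded interval can bridge a distant gap, but it is then missing from its
original place on the path. We build gadgets whose $2r+1$ expandable intervals
can all be taken away at the price of two new gaps, while taking away only some
of them is strictly less efficient. A tight budget then forces the choice of
whole gadgets. The two gaps of a chosen gadget must be reached from other
chosen gadgets, and this lets us compare the choices.

\subsubsection{Bound systems.}
A \emph{bound system} has variables $x_1,\dots,x_K$ with values in $[q]$. Its
constraints, called \emph{bounds}, are of two kinds. Each has its own function
$\varphi\colon[q]\to[q]$, given as a table.
\begin{itemize}
\item A \emph{forward} bound $x_v\le\varphi(x_u)$ has \emph{source} $u$ and
\emph{target} $v$, where $u<v$.
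\item A \emph{backward} bound $x_v\ge\varphi(x_{v+1})$ has source $v+1$ and
target $v$.
\end{itemize}
We require that every $v\in[K]$ is the target of exactly two bounds.

In \textsc{Partitioned Subgraph Isomorphism} we are given a graph $H$ with
$\ell$ edges and no isolated vertices, and a graph $\Gamma$ whose vertex set is
partitioned into classes $V_h$, $h\in V(H)$. The task is to choose one vertex
per class so that the vertices chosen in $V_h$ and $V_{h'}$ are adjacent
whenever $hh'\in E(H)$. For complete $H$ this is \textsc{Multicolored Clique},
which is NP-hard, and W[1]-hard with respect to $\ell$ (see~\cite{PA}). Under
ETH, the problem has no $f(\ell)|V(\Gamma)|^{o(\ell/\log\ell)}$-time algorithm
even if $H$ is $3$-regular. This is the lower bound of Marx~\cite{Marx},
applied to $3$-regular expanders.

\begin{lemma}\label{lem:bounds}
Let $H$ have maximum degree $\Delta$. In polynomial time, one can compute a
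bound system that is satisfiable if and only if the instance has a solution. It
has $\bigO(\ell)$ variables, and each is the source of $\bigO(\Delta)$ bounds.
\end{lemma}

\begin{proof}
We may assume that for each $hh'\in E(H)$ there is an edge between $V_h$ and
$V_{h'}$. Let $q=\max\{|V(\Gamma)|,|E(\Gamma)|\}$ and
$V(\Gamma)\subseteq[q]$. For each vertex $h$ of $H$, create a variable whose
values name the vertices of $V_h$. For each edge $hh'$, create a variable whose
values name the edges between $V_h$ and $V_{h'}$. Several values may name the
same object. For each of the $2\ell$ incidences in $H$, the chosen vertex must
be the corresponding end of the chosen edge. This is an equation
$\varphi(x_u)=\psi(x_{u'})$, which we write as two inequalities.

For each inequality $\varphi(x_u)\ge\psi(x_{u'})$, append two new variables
$x_v,x_{v+1}$ with the bounds
\[
x_v\le\varphi(x_u),\qquad x_{v+1}\le q+1-\psi(x_{u'}),\qquad
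x_v\ge q+1-x_{v+1}.
\]
They say that $\varphi(x_u)\ge x_v\ge q+1-x_{v+1}\ge\psi(x_{u'})$, so they can
be met exactly if the inequality holds. So far, every variable is the target of
at most two bounds. We fill up with trivial bounds $x_v\le q$ with source $v-1$
for $v\ge2$, and $x_1\ge1$ with source~$2$.
\qed\end{proof}

\subsubsection{The construction.}
Given a bound system, let $r$ be the least integer such that $r\ge7$ and no
variable is the source of more than $r$ bounds. Put $k=K(2r+1)$. A
\emph{gadget} is a translate of the following originals, which together cover
$[-3-r,3+r]$:
\begin{gather*}
L_i=[-3-i,-2-i],\qquad R_i=[2+i,3+i]\qquad(i\in[r]),\qquad M=[-1,1],\\
A^-=[-2,-1],\qquad A^+=[1,2],\qquad Z^-=[-3,0],\qquad Z^+=[0,3].
\end{gather*}
The $2r+1$ intervals in the first line are \emph{movable}. The gadget has the
Hamilton path
\begin{equation}\label{eq:path}
L_r,\dots,L_1,Z^-,A^-,M,A^+,Z^+,R_1,\dots,R_r .
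\end{equation}

Along the line we place \emph{posts} and \emph{cells} alternately, end to end,
beginning and ending with a post. A post is an original interval of length one.
A cell is either an \emph{empty} segment of length one, or a segment of length
$2r+6$ that carries a gadget. From left to right, the cells are
\[
B_1,\ (1,1),\dots,(1,q),\ B_2,\ (2,1),\dots,(2,q),\ \dots,\ (K,q),\ B_{K+1}.
\]
Here $(v,i)$ is a gadget cell, which stands for $x_v=i$, and each \emph{bank}
$B_v$ is a sequence of empty cells. For $v\le K$, the size $|B_v|$ is $r$ minus
the number of backward bounds with source $v$. Thus $|B_v|\ge r-2\ge5$. The
size $|B_{K+1}|$ is $K(r+1)$ minus the number of forward bounds. Since there
are $2K$ bounds, there are $K(2r-1)$ empty cells in total.

Intervals that are not movable equal their replacements, and we assume that $X$
contains none of them. In gadget $(u,i)$, the replacements of the movable
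intervals are as follows.
\begin{itemize}
\item Each forward bound $x_v\le\varphi(x_u)$ is given its own interval among
$R_1,\dots,R_r$. This \emph{forward signal} expands to the right, up to the
right end of cell $(v,\varphi(i))$.
\item Each backward bound $x_{u-1}\ge\varphi(x_u)$ is given its own interval
among $L_1,\dots,L_r$. This \emph{backward signal} expands to the left, up to
the left end of cell $(u-1,\varphi(i))$.
\item The other $|B_u|$ intervals among $L_1,\dots,L_r$ are \emph{left
fillers}. They expand to the left, up to the left end of $B_u$.
\item The interval $M$ and the other intervals among $R_1,\dots,R_r$ are
\emph{right fillers}. They expand to the right, up to the right end of
$B_{K+1}$.
\end{itemize}
In each case the other end of the interval stays in place. We call $X$ a
\emph{selection} if it consists of all movable intervals of exactly $K$
gadgets. Write $G=G_\emptyset$.

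\begin{lemma}\label{lem:rigid}
If $|X|\le k$ and $G_X$ has a Hamilton path, then $X$ is a selection.
\end{lemma}

\begin{proof}
We construct a set $S\supseteq X$ by adding some intervals $Z^\pm$. Note that
$G_X-S=G-S$. Say that a cell has $b$ \emph{breaks} if its intervals outside
$S$, together with its two posts, form $b+1$ components. Then $c(G-S)$ is one
plus the total number of breaks. An empty cell has one break. For a gadget $g$,
let $X_g$ be its part of $X$, and let $\varepsilon_g$ be its number of breaks
minus the number of its intervals $Z^\pm$ in $S$. If $X_g=\emptyset$, we add
nothing, and $\varepsilon_g=0$. Otherwise we distinguish which of the sets
$L=\{L_1,\dots,L_r\}$, $\{M\}$ and $R=\{R_1,\dots,R_r\}$ meet $X_g$.
\begin{itemize}
\item Only $L$, or only $R$. We add nothing. The two posts are separated, so
$\varepsilon_g\ge1$.
\item Only $\{M\}$. We add $Z^-$ and $Z^+$. The two posts, $A^-$ and $A^+$ lie
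in four different components, so $\varepsilon_g\ge3-2=1$.
\item Both $L$ and $R$, and possibly $\{M\}$. We add nothing. The two posts and
$Z^-$ lie in three different components, so $\varepsilon_g\ge2$.
\item Exactly $L$ and $\{M\}$. We add $Z^+$. The two posts, $A^-$ and $A^+$ lie
in four different components, so $\varepsilon_g\ge3-1=2$. The case of $R$ and
$\{M\}$ is symmetric.
\end{itemize}
In the first two cases $|X_g|\le r$. Hence we always have
$\varepsilon_g\ge2|X_g|/(2r+1)$, and equality is possible only if
$|X_g|\in\{0,2r+1\}$.

The Hamilton path gives $c(G_X-S)\le|S|+1$, that is,
$K(2r-1)+\sum_g\varepsilon_g\le|X|$. Therefore
\[
K(2r-1)\le|X|-\sum_g\varepsilon_g\le\frac{2r-1}{2r+1}\,|X|\le K(2r-1).
\]
Equality holds throughout. So $|X|=k$, and every $X_g$ has size $0$ or $2r+1$.
\qed\end{proof}

The \emph{holes} of a selection are the following closed segments: all empty
cells, and the translates of $[-3-r,-2]$ and $[2,3+r]$ in each selected gadget.
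There are $K(2r-1)+2K=k$ holes.

\begin{lemma}\label{lem:match}
Let $X$ be a selection. Then $G_X$ has a Hamilton path if and only if $X$ can
be matched bijectively to the holes so that each replacement contains its hole.
\end{lemma}

\begin{proof}
The holes divide the part of the line that we use into $k+1$ closed segments,
which we call \emph{cores}. The cores correspond to the components of $G-X$,
which are of two types. A component of the first type consists of posts and
unselected gadgets, and its core is the union of its intervals. A component of
the second type is the induced path $A^-,Z^-,Z^+,A^+$ in a selected gadget, and
its core is the translate of $[-2,2]$.

Using~\eqref{eq:path}, we see that each component has a Hamilton path from an
interval containing the left end of its core to an interval containing the
right end. Given a matching, we join these paths from left to right, crossing
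each hole with the replacement matched to it.

Conversely, let $P$ be a Hamilton path of $G_X$. Then $P-X$ consists of at most
$k+1$ subpaths, each within one of the $k+1$ components of $G-X$. So each
component is traversed by a single subpath, and each member of $X$ joins two of
these subpaths. The first and last interval of each subpath lie in the core of
its component. For the second type, this holds because they must be $A^-$ and
$A^+$. A replacement that joins two subpaths therefore meets both cores, and
hence contains all holes between them.

Any $h$ holes split the cores into $h+1$ nonempty groups of consecutive cores.
The path $P$ changes groups at least $h$ times, each time through a different
member of $X$ whose replacement contains one of the $h$ holes. By Hall's
theorem, the holes can be matched into $X$. As $|X|=k$, the matching is a
bijection.
\qed\end{proof}

\begin{lemma}\label{lem:correct}
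The bound system is satisfiable if and only if $G_X$ has a Hamilton path for
some $X$ with $|X|\le k$.
\end{lemma}

\begin{proof}
Given a satisfying assignment, select the gadgets $(v,x_v)$. Match the left
fillers of $(v,x_v)$ to $B_v$, and all selected right fillers to $B_{K+1}$. The
numbers agree by the choice of the bank sizes. Both bounds with target $v$
hold, so the replacements of their signals contain the cell $(v,x_v)$. Match
them to its two holes. Lemma~\ref{lem:match} gives a Hamilton path.

Conversely, suppose that $G_X$ has a Hamilton path. By Lemmas~\ref{lem:rigid}
and~\ref{lem:match}, $X$ is a selection with a matching to its holes. Let $n_v$
be the number of selected gadgets of variable $v$. Their left fillers can be
matched only within $B_v$ and these gadgets. Hence $n_v|B_v|\le|B_v|+2n_v$,
and $|B_v|\ge5$ gives $n_v\le1$. Since $\sum_vn_v=K$, exactly one gadget
$(v,x_v)$ is selected for each $v$. We show that these values satisfy all
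bounds.

The left fillers of $(v,x_v)$ end at or before coordinate $-3$ of that gadget,
so their replacements contain neither of its holes. They therefore occupy all
of $B_v$. The holes of $B_{K+1}$ can be matched only to right fillers, and they
use up all of them. It follows that the $2K$ selected signals are matched to
the $2K$ holes in gadgets.

Consider a backward bound $x_v\ge\varphi(x_{v+1})$. The replacement of its
signal contains no hole of its own gadget, and it does not reach the gadgets of
variables before $v$. So it is matched to a hole of $(v,x_v)$. As it starts at
the left end of cell $(v,\varphi(x_{v+1}))$, the bound holds.

In each selected gadget $(v,x_v)$, the number of holes that remain is now the
number of forward bounds with target $v$. The signal of such a bound can be
matched only in a gadget of a variable $v'\le v$. By induction on $v$, it is
matched in $(v,x_v)$ itself. For the bound $x_v\le\varphi(x_u)$, the
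replacement ends at the right end of cell $(v,\varphi(x_u))$, so this bound
holds too.
\qed\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:hard}.}
The problems are in NP, because $\scat(G_X)$ can be computed in polynomial time
for a given $X$~\cite{BFG} and Theorem~\ref{thm:char} applies.
Lemmas~\ref{lem:bounds} and~\ref{lem:correct} give a polynomial reduction from
\textsc{Partitioned Subgraph Isomorphism} to assistance for Hamilton path, with
$k=\bigO(\ell\Delta)$. Complete graphs $H$ give NP-hardness and W[1]-hardness.
For $3$-regular $H$ we have $k=\bigO(\ell)$, which gives the bound under ETH.

By Theorem~\ref{thm:char}, $G_X$ has a Hamilton path if and only if
$\scat(G_X)\le1$. So the same instances are hard for the scattering number.
Finally, add one interval that contains all others and equals its replacement.
The resulting graph has a Hamilton cycle if and only if $G_X$ has a Hamilton
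path.
\qed

\section{Conclusion}

With Theorem~\ref{thm:hard}, each of the eight assistance and interdiction
problems tabulated in~\cite{HLW} is known to be either polynomial or
NP-complete. The two Hamiltonicity problems turn out to be far apart.
Destroying Hamiltonicity by shrinking can be decided in time
$\bigO(kn\log n)$, whereas creating it by expanding is W[1]-hard.

Two questions remain. Lemma~\ref{lem:slack} requires empty replacements, and we
do not know whether shortest path interdiction with arbitrary replacements can
be solved in nearly quadratic time for all $k$. We also do not know how well
the least number of expansions that make an interval graph hamiltonian can be
approximated.

\end{document}
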